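\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\sloppy

\title{Stationary but Not Strong: Limits of Equilibrium Design for Free Diffusions}
\author{Claude}
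\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das showed that a Hilbert-transform drift makes any regular compactly supported law
stationary for the spectral flow of the free SDE
$\dd X=b(X)\,\dd t+f(X)\,\dd S\,f(X)$, and left open whether the SDE itself has a unique
solution. We show that pathwise uniqueness can fail. We construct a law on $[0,1]$ whose
density is smooth and positive on $(0,1)$ and H\"older of every order below one, with the
following property. For any continuous $b$ and any continuous $f>0$, a solution that keeps
this law is, at every positive time, at positive $L^2$ distance from the algebra generated
by its initial value and its noise. For $f\equiv1$ and the designed drift, solutions started
from this law exist and all of them keep it, so none is strong. In this additive case we
find the exact threshold: a concave modulus of continuity for the designed drift guarantees
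a strong solution, or pathwise uniqueness, if and only if it satisfies Osgood's condition.
The cause is an instability of eigenspaces that is already present for Lipschitz
coefficients with $f>0$. If an atomless equilibrium has disconnected support, then two
nearby solutions that keep it and share their noise separate exponentially, up to a fixed
distance.
\end{abstract}

\section{Introduction}\label{sec:intro}

Free diffusions describe Hermitian matrix diffusions in the limit of large dimension. Das
\cite{Das} proposed them as generative models for spectra, using the equation
\begin{equation}\label{eq:sde}
  \dd X_t=b(X_t)\,\dd t+f(X_t)\,\dd S_t\,f(X_t),
\end{equation}
where $S$ is a free Brownian motion. The main theorem there \cite[Thm.~4.2]{Das} starts from
a compactly supported target $\mu_*$ with a H\"older density and a positive volatility $f$.
It shows that the drift $b_*=-f^2H(f^2\mu_*)$, where
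$H\mu(x)=\mathrm{p.v.}\!\int(x-y)^{-1}\dd\mu(y)$, makes $\mu_*$ stationary for the equation
that governs the spectral law.

Whether \eqref{eq:sde} with this drift has a unique solution is called Level~III in
\cite{Das} and is left open. There are reasons to expect a positive answer. For $f\equiv1$
and a density vanishing at its edges, the drift is bounded and H\"older. The corresponding
$N\times N$ matrix equation then has a unique strong solution for every $N$
\cite{Veretennikov}. If $f\equiv1$ should fail, the volatility is still free to be chosen.
Is every regular target, then, the equilibrium of some equation \eqref{eq:sde} whose
solution is determined by its initial value and its noise?

\textbf{No, at least with continuous coefficients and $f>0$.} The drift $b(X)$ commutes with
$X$, so it moves eigenvalues but does not rotate eigenspaces. The noise rotates them, at a
speed dictated by the target. We show that a group of four spectral bumps, of mass $m$ and
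spacing $\ell$, amplifies a small discrepancy between two solutions at a rate of order at
least $m/\ell^2$, whatever the coefficients. A target with such groups at ever finer scales
passes the discrepancy from each scale to the next coarser one. The total time is finite,
however small the initial discrepancy was.

\paragraph{Scope.} We study the operator $X_t$, for one self-adjoint variable. The solutions
we compare all have spectral law $\mu_*$, so the stationarity theorem of \cite{Das} is
unaffected.

\paragraph{Contributions.} There are three main results.

\emph{1. A gap forces exponential separation.} Let $\mu_*$ be atomless with disconnected
support, and let $b$ and $f>0$ be Lipschitz. Two solutions that keep the law $\mu_*$ and
share their noise satisfy
$\norm{X_t-Y_t}_2\ge c\min\{1,e^{\lambda t}\norm{X_0-Y_0}_2\}$ with $c,\lambda>0$
(Theorem~\ref{thm:gap}).

\emph{2. A target with no strong realization (the central result).} There is an explicit
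target on $[0,1]$, H\"older of every order below one, such that for all continuous $b$ and
$f>0$, every solution that keeps this law satisfies
\[
  \boxed{\;\inf_{Z\in W^*(X_0,S)}\norm{X_t-Z}_2\ \ge\ \kappa(t)/\sqrt2\ >0\qquad(t>0)\;}
\]
for a function $\kappa$ that is explicit up to one constant (Theorem~\ref{thm:main}). This
bounds from below the error of every approximation built from $X_0$ and $S$.

\emph{3. The exact threshold for additive noise.} For $f\equiv1$, a concave modulus $\omega$
for $b_*$ guarantees strong existence, or pathwise uniqueness, exactly when
$\int_0^1\dd r/\omega(r)=\infty$ (Corollary~\ref{cor:threshold}). This is Osgood's condition
for ordinary differential equations, so free noise does not improve it. Densities that are
Lipschitz on $\R$ are covered, and no H\"older exponent below one suffices.

Corollary~\ref{cor:matrix} transfers the separation in the central example to large
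matrices. The main text gives statements and sketches, and complete proofs are in the
appendix.

\section{Background}\label{sec:background}

Let $(\A,\tau)$ be a tracial $W^*$-probability space with a filtration $(\A_t)$, and put
$\norm{X}_2=\tau(X^*X)^{1/2}$. A free Brownian motion is an adapted process $S$, with
$S_0=0$, such that $S_t-S_s$ is semicircular of variance $t-s$ and free from $\A_s$. Time
runs over an arbitrary interval $[0,T]$, and no constant in our theorems depends on $T$. The
target $\mu_*$ is a probability measure with compact support $K$. We call it \emph{regular}
if it has a density that is H\"older continuous on all of $\R$.

\paragraph{Solutions.} The coefficients $b,f:\R\to\R$ are always continuous. A
\emph{solution} is an adapted, self-adjoint, norm-continuous process, on some such filtered
space, that satisfies the integral form of \eqref{eq:sde}. The stochastic integral is the
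norm limit of its Riemann sums \cite{BS98}. A solution is \emph{strong} if
$X_t\in W^*(X_0,S_s:s\le t)$ for all $t$. \emph{Pathwise uniqueness} means that two
solutions on one filtered space, with the same $X_0$ and the same $S$, coincide. An
\emph{equilibrium solution} is one whose spectral law is $\mu_*$ at all times. It depends on
$b$ and $f$ only through their values on $K$.

\paragraph{Moduli.} A \emph{modulus} is a continuous, concave, nondecreasing function
$\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The class $C^\omega$ consists
of the bounded functions $g$ on $\R$ with $\abs{g(x)-g(y)}\le C\omega(\abs{x-y})$. The
modulus is \emph{Osgood} if $\int_0^1\dd r/\omega(r)=\infty$. Otherwise
$\Omega(r)=\int_0^r\dd s/\omega(s)$ is an increasing bijection of $[0,\infty)$.

\paragraph{The overlap measure.} Left multiplication by $X_t$ and right multiplication by
$Y_t$ commute on $L^2(\A,\tau)$. Their joint spectral measure in the vector $1$ is a
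probability measure $\pi_t$ on $\R^2$ with
\[
  \int\varphi(x)\psi(y)\,\dd\pi_t=\tau\big(\varphi(X_t)\psi(Y_t)\big),\qquad
  D(t):=\int(x-y)^2\,\dd\pi_t=\norm{X_t-Y_t}_2^2 .
\]
This device is due to Connes \cite{Connes}. The marginals of $\pi_t$ are the laws $\mu_t$ of
$X_t$ and $\nu_t$ of $Y_t$. Write $\varphi^{[1]},\varphi^{[2]}$ for divided differences, and
set
\begin{align*}
  L_\mu\varphi(x)&=b(x)\varphi'(x)+f(x)^2\!\int\varphi^{[2]}(x,x,z)f(z)^2\,\dd\mu(z),\\
  \sigma_\varphi(x,x')&=f(x)f(x')\varphi^{[1]}(x,x').
\end{align*}
We abbreviate $\Delta\varphi=\varphi(x)-\varphi(y)$,
$\Delta L\varphi=L_{\mu_t}\varphi(x)-L_{\nu_t}\varphi(y)$ and
$\Delta\sigma_\varphi=\sigma_\varphi(x,x')-\sigma_\varphi(y,y')$.

\begin{lemma}[Pair equation]\label{lem:pair}
Let $X,Y$ be solutions driven by the same $S$. For $\varphi,\psi\in C^2(\R)$,
\begin{align}
  \frac{\dd}{\dd t}\int\varphi\,\dd\mu_t&=\int L_{\mu_t}\varphi\,\dd\mu_t,\label{eq:one}\\
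  \frac{\dd}{\dd t}\int\Delta\varphi\,\Delta\psi\,\dd\pi_t
  &=\int\big(\Delta\varphi\,\Delta L\psi+\Delta\psi\,\Delta L\varphi\big)\dd\pi_t\notag\\
  &\qquad+\iint\Delta\sigma_\varphi\,\Delta\sigma_\psi\,\dd\pi_t(x,y)\,\dd\pi_t(x',y').
  \label{eq:two}
\end{align}
\end{lemma}

\section{Why contraction fails across a gap}\label{sec:gap}

For the semicircular target with $f\equiv1$ and $b(x)=-x/2$, two solutions with the same
noise satisfy $X_t-Y_t=e^{-t/2}(X_0-Y_0)$. To see how gaps change this, we compare the
spectral projections of two equilibrium solutions.

Fix compact \emph{cells} $K_0,\dots,K_n\subset K$, with $n\le4$, at mutual distance at least
$\ell\in(0,1]$. Let $G$ be their union and $\eps=\mu_*(K\setminus G)$. A pair
$(x,y)\in G^2$ is \emph{joined} if both points lie in one cell, and \emph{split} otherwise.
Let $M(t)$ be the $\pi_t$-mass of the split pairs. Put $a(x,z)=f(x)f(z)/(x-z)$ and, for
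$x,y\in G\setminus K_j$,
\[
  R_j(x,y)=\int_{K_j^2}\big(a(x,x')-a(y,y')\big)^2\dd\pi_t(x',y'),\qquad
  g_j(x)=\int_{K_j}a(x,z)\,\dd\mu_*(z).
\]

\begin{proposition}[Growth of the split mass]\label{prop:split}
Let $X,Y$ be equilibrium solutions driven by the same $S$. There is a $C^1$ function
$\Phi(t)$ with $M\le\Phi\le M+5\eps$ and $\Phi\le C\ell^{-2}D$ such that
\begin{equation}\label{eq:split}
  \dot\Phi\ \ge\ \frac12\sum_j\int_{(G\setminus K_j)^2}R_j\,\dd\pi_t-C\ell^{-2}(M^2+\eps).
\end{equation}
Moreover, for $x,y\in G\setminus K_j$,
\begin{equation}\label{eq:R}
  \mu_*(K_j)\,R_j(x,y)\ \ge\ \tfrac12\big(g_j(x)-g_j(y)\big)^2-C\ell^{-2}(M+\eps)^2 .
\end{equation}
The constant $C$ depends only on $\max_K\abs b$ and $\max_K\abs f$.
\end{proposition}

The gain in \eqref{eq:split} is a sum of squares and does not involve the drift. Apart from
$\eps$, the loss is quadratic in $M$. Two cells already give an instability.

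\begin{theorem}[A gap forces exponential separation]\label{thm:gap}
Let $\mu_*$ be atomless with disconnected support. Let $b$ and $f$ be Lipschitz, with $f>0$
on $K$. There are $c,\lambda>0$ such that any two equilibrium solutions driven by the same
$S$ satisfy
\[
  \norm{X_t-Y_t}_2\ \ge\ c\min\big\{1,\ e^{\lambda t}\norm{X_0-Y_0}_2\big\}
  \qquad\text{for all }t.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Cut $K$ into two cells at a gap, and let $E$ be the contribution of the joined pairs to $D$.
Proposition~\ref{prop:split} leads to $\dot M\ge cE-CD^2$. A second use of \eqref{eq:two}
gives $\dot E\ge cM-CE-CD^{3/2}$. For small $\theta>0$, the quantity $M+\theta E\asymp D$
therefore grows exponentially while it is small. See Appendix~\ref{app:gap}.
\end{proof}

For an example, take a smooth density with two separated bumps, $f\equiv1$ and $b=b_*$. By
Proposition~\ref{prop:additive} below, every initial value with law $\mu_*$ then gives an
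equilibrium solution.

\section{A target with no strong realization}\label{sec:main}

Let $\omega$ be a non-Osgood modulus with $\omega(r)\le\sqrt r$ on $[0,1]$. Every non-Osgood
modulus dominates one of this kind, namely its minimum with $\sqrt r$. Fix a smooth
$\beta\ge0$, supported in $[0,1]$, with $\int\beta=1$. Put $\ell_k=2^{-2^k}$ and, for
$k\ge4$,
\[
  \rho_k(x)=\omega(\ell_k)\sum_{j=1}^4\beta\Big(\frac{x-2^{-k}}{\ell_k}-2j\Big).
\]
Our target has support $[0,1]$ and density
\begin{equation}\label{eq:target}
  \rho_*=\frac1{Z_*}\Big(\rho_0+\sum_{k\ge4}\rho_k\Big),\qquad
  \rho_0(x)=\exp\Big(-\frac{25}{x(1-x)}\Big)\mathbf 1_{(0,1)}(x),
\end{equation}
where $Z_*$ normalizes the mass to one.

\begin{theorem}[No strong realization]\label{thm:main}
The density \eqref{eq:target} is smooth and positive on $(0,1)$, and both $\rho_*$ and
$H\mu_*$ belong to $C^\omega$. Let $b$ and $f$ be continuous, with $f>0$ on $[0,1]$. There
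is $c>0$ such that the following hold for all $t>0$, with
\[
  \kappa(t)=\min\{c,\ \Omega^{-1}(ct)\}^{16}.
\]
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item Two equilibrium solutions driven by the same $S$, with $X_0\ne Y_0$, satisfy
$\norm{X_t-Y_t}_2\ge\kappa(t)$.
\item Every equilibrium solution satisfies $\norm{X_t-Z}_2\ge\kappa(t)/\sqrt2$ for all
$Z\in W^*(X_0,S_s:s\le T)$. In particular it is not strong.
\item For every equilibrium solution $X$ there is, on a larger filtered space, an
equilibrium solution $Y$ with the same initial value and the same noise such that
$\norm{X_t-Y_t}_2\ge\kappa(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
At level $k$, take as cells the four bumps of $\rho_k$ and the part of $K$ away from them.
With $\lambda_k=\omega(\ell_k)/\ell_k$, Proposition~\ref{prop:split} and a Cauchy
determinant give
\[
  \dot\Phi\ \ge\ c\lambda_k(\Phi+\ell_k^4D)-C\ell_k^{-4}\Phi^2-C\ell_k^{21}.
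\]
This raises $D$ from $\ell_{k+1}^8$ to $\ell_k^8$ in time
$O(\lambda_k^{-1}\log(1/\ell_k))$. These times are summable because $\omega$ is not Osgood,
which gives (i). For (ii) and (iii), glue two copies of $X$ over the algebra generated by
the initial value and the noise, after rotating one initial value slightly. See
Appendices~\ref{app:cascade} and~\ref{app:glue}.
\end{proof}

\begin{example}[H\"older and almost Lipschitz targets]\label{ex:holder}
For $\omega(r)=r^\alpha$ with $\frac12\le\alpha<1$, the bound $\kappa(t)$ is of order
$t^{16/(1-\alpha)}$ for small $t$. If $\omega(r)=r\log^2(1/r)$ near $0$, then $\rho_*$ and
$H\mu_*$ are H\"older of every order below one.
\end{example}

\begin{remark}[Perturbing a given target]
The proofs of (i)--(iii) use only the compactness of $K$ and the form of the target on
$(0,1)$. They therefore apply to $(1-\delta)\mu+\delta\mu_*$, for any compactly supported
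law $\mu$ on $(-\infty,0]$ and any $\delta\in(0,1)$, provided $f>0$ on the new support.
After a translation, $\mu$ may be semicircular or Marchenko--Pastur.
\end{remark}

\subsection{Additive noise: the threshold is exact}\label{sec:additive}

For a regular target, $b_*=-H\mu_*$ is bounded and H\"older on $\R$, by the
Plemelj--Privalov theorem. Consider
\begin{equation}\label{eq:additive}
  \dd X_t=b_*(X_t)\,\dd t+\dd S_t,\qquad X_0\text{ has law }\mu_* .
\end{equation}

\begin{proposition}[What remains true]\label{prop:additive}
For every regular target, \eqref{eq:additive} has a solution, and every solution is an
equilibrium solution. If $b_*\in C^\omega$ for an Osgood modulus $\omega$, then pathwise
uniqueness holds, and there is a strong solution for any given $X_0$ and $S$.
\end{proposition}

\begin{corollary}[The Osgood threshold]\label{cor:threshold}
For a modulus $\omega$, the following are equivalent.
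\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item $\omega$ is Osgood.
\item Equation \eqref{eq:additive} has a strong solution for every regular target with
$b_*\in C^\omega$.
\item Pathwise uniqueness holds in \eqref{eq:additive} for every regular target with
$b_*\in C^\omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:additive} shows that (a) implies (b) and (c). If (a) fails, build
\eqref{eq:target} from $\min\{\omega(r),\sqrt r\}$. By Proposition~\ref{prop:additive},
solutions exist and all are equilibrium solutions. Parts (ii) and (iii) of
Theorem~\ref{thm:main} then contradict (b) and (c).
\end{proof}

The Hilbert transform of a compactly supported Lipschitz function has modulus $r\log(e/r)$
near $0$, which is Osgood. So Level~III holds for \eqref{eq:additive} whenever the density
is Lipschitz on $\R$. By Example~\ref{ex:holder}, it fails for a density that is H\"older of
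every lower order. Equilibrium solutions see the drift only on $K$, so pathwise uniqueness
fails for every continuous extension of $b_*|_K$.

\subsection{What does a matrix simulation see?}\label{sec:matrix}

Let $S^N$ be Hermitian Brownian motions on one probability space, normalized so that
$\dd S^N Q\,\dd S^N=\tr(Q)\,\dd t$. Here $\tr$ is the normalized trace, which also defines
$\norm\cdot_2$. The equation $\dd X^N=b_*(X^N)\,\dd t+\dd S^N$ has a unique strong solution
\cite{Veretennikov}. For our target, its continuity in the initial value is not uniform in
$N$.

\begin{corollary}[Large matrices]\label{cor:matrix}
Take the target \eqref{eq:target}, $f\equiv1$ and $b=b_*$. Let $X^N,Y^N$ solve the matrix
equation with the same $S^N$. Suppose their initial values are deterministic and uniformly
bounded in norm, with spectral laws tending to $\mu_*$, and that
$\liminf_N\norm{X_0^N-Y_0^N}_2>0$. Then for every $t>0$, almost surely,
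\[
  \liminf_{N\to\infty}\norm{X_t^N-Y_t^N}_2\ \ge\ \kappa(t).
\]
\end{corollary}

\section{Related work}\label{sec:related}

\textbf{Free SDEs.} The calculus is due to Biane and Speicher \cite{BS98}. Strong solutions
under local operator-Lipschitz hypotheses are constructed in \cite{BS01,Kargin}, and by Wei
and Yin \cite{WeiYin}, whose theory is the route to Level~III suggested in \cite{Das}.
Corollary~\ref{cor:threshold} shows that no extension of it can give pathwise uniqueness for
all H\"older targets. Convergence to equilibrium is proved in \cite{GS,WeiYin} by showing
that solutions with the same noise approach each other. Theorem~\ref{thm:gap} rules this out
for atomless targets with a gap, for all Lipschitz coefficients with $f>0$. Ma{\l}ecki and
P\'erez \cite{MP} found non-uniqueness of the spectral law for degenerate coefficients of
Wishart type. In \eqref{eq:additive} the noise is additive and the spectral law is unique.

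\textbf{Stationary free Langevin equations.} The closest earlier work concerns
\eqref{eq:additive} in several variables, where $-2b_*$ is Voiculescu's conjugate variable.
Shlyakhtenko \cite{Shl} and Dabrowski \cite{Dab14} construct stationary solutions inside
$W^*(X_0)*W^*(S)$, for analytic and for Lipschitz conjugate variables respectively. Their
bounds on free entropy dimension rely on this inclusion. Dabrowski \cite{Dab10} constructs
stationary solutions in a larger algebra under finite free Fisher information. For different
equations, built from group cocycles, he notes that the inclusion amounts to a restrictive
conservativity condition. Theorem~\ref{thm:main} shows that it fails for the additive
equation itself, in one variable, with a bounded and almost Lipschitz conjugate variable.

\textbf{Classical SDEs.} With additive Brownian noise in finite dimension, a bounded Borel
drift gives a unique strong solution \cite{Zvonkin,Veretennikov}. Known examples without
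strong solutions use a path-dependent drift \cite{Tsirelson}, a rough volatility
\cite{Barlow}, or singular drifts, such as those of Hess-Childs and Rowan \cite{HCR} in
$L^\infty_tC^\alpha_x$ with $\alpha<0$. The idea that errors can cross infinitely many scales
in finite time goes back to Lorenz \cite{Lorenz}; see \cite{LJR} for stochastic flows. Our
gluing step is the free version of the Yamada--Watanabe construction \cite{YW}.

\textbf{Eigenvector overlaps.} Overlaps for additively perturbed and correlated random
matrices are studied in \cite{AB,BBP}. Here the drift holds the spectrum fixed, which lets
the overlap dynamics amplify a discrepancy over time.

\section{Limitations}\label{sec:limitations}

Theorem~\ref{thm:main} concerns the sandwich equation \eqref{eq:sde} with continuous
coefficients and $f>0$ on the support. Unbounded drifts, vanishing volatilities and other
forms of noise are not treated. For non-constant $f$ we do not prove that equilibrium
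solutions exist, and we do not exclude strong solutions that leave the target. For
$f\equiv1$ we prove uniqueness of the law of each $X_t$, but not of the joint law at several
times. The threshold in Corollary~\ref{cor:threshold} is a statement about the whole class
$C^\omega$, and a particular rough drift may still be well posed. The exponent $16$ is not
optimized, and Corollary~\ref{cor:matrix} gives no rate in $N$.

\section{Conclusion}\label{sec:conclusion}

Prescribing the spectrum of a free diffusion also constrains the motion of its eigenspaces.
With Lipschitz coefficients and $f>0$, one gap in an atomless target makes that motion
exponentially unstable. A suitable sequence of near-gaps prevents any equilibrium solution
from being strong, for all continuous $b$ and $f>0$. For additive noise, equilibrium design
extends to pathwise well-posedness on a class $C^\omega$ of drifts exactly when $\omega$ is
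Osgood.

\newpage
\appendix
\section*{Appendix}

\noindent The proofs are arranged as follows.
\begin{itemize}[leftmargin=1.6em,itemsep=0pt,topsep=2pt]
\item[A] The pair equation and the split mass (Lemma~\ref{lem:pair},
Proposition~\ref{prop:split}).
\item[B] Separation across a gap (Theorem~\ref{thm:gap}).
\item[C] Regularity of the target and the cascade (Theorem~\ref{thm:main}(i)).
\item[D] Gluing two solutions (Theorem~\ref{thm:main}(ii) and (iii)).
\item[E] Additive noise (Proposition~\ref{prop:additive}, Corollary~\ref{cor:matrix}).
\end{itemize}
Positive constants $c,C$ may change from line to line. They may depend on $\mu_*$, $b$ and
$f$, but never on the solutions, on $t$, or on the level $k$. We write $\pi$ for $\pi_t$.

\section{The pair equation and the split mass}\label{app:pair}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We use the free It\^o product rule, with the table $\dd S\,Q\,\dd S=\tau(Q)\,\dd t$ for
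adapted $Q$ (\cite[Thm.~4.1.2]{BS98}, \cite[Thm.~3.2.5]{Nik}). For a polynomial $\varphi$ it
gives
\[
  \dd\varphi(X_t)=(L_{\mu_t}\varphi)(X_t)\,\dd t
  +\sigma_\varphi(X_t\otimes1,1\otimes X_t)\,\#\,\dd S_t ,
\]
where $(Q_1\otimes Q_2)\,\#\,\dd S=Q_1\,\dd S\,Q_2$. Stochastic integrals have trace zero, so
\eqref{eq:one} follows.

Now apply the product rule to $(\varphi(X_t)-\varphi(Y_t))(\psi(X_t)-\psi(Y_t))$ and take the
trace. The drifts give the first integral in \eqref{eq:two}. The covariations are sums of
terms
\[
  \tau(Q_1\,\dd S\,Q_2\,Q_3\,\dd S\,Q_4)=\tau(Q_1Q_4)\,\tau(Q_2Q_3)\,\dd t,
\]
in which each $Q_i$ is a function of $X_t$ or of $Y_t$. Each of the two traces is an integral
against $\pi$. Since $\sigma_\psi$ is symmetric, the covariation of $\varphi(X)$ with
$\psi(Y)$ contributes $\iint\sigma_\varphi(x,x')\sigma_\psi(y,y')\,\dd\pi\,\dd\pi$. The other
three covariations are computed in the same way, and together they give the second integral
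in \eqref{eq:two}.

Polynomials are dense in $C^2$ of a compact interval containing all the spectra, so the
time-integrated identities extend to $C^2$ functions. Their integrands are continuous in $t$,
because $t\mapsto\pi_t$ is weakly continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Choose smooth $\chi_j:\R\to[0,1]$, equal to $1$ near $K_j$ and to $0$ near the other cells,
with $\abs{\chi_j'}\le C\ell^{-1}$ and $\abs{\chi_j''}\le C\ell^{-2}$. Put
$\chi=(\chi_0,\dots,\chi_n)$ and
\[
  \Phi=\frac12\int\abs{\chi(x)-\chi(y)}^2\,\dd\pi .
\]
The function $\frac12\abs{\Delta\chi}^2$ equals $1$ on split pairs and $0$ on joined pairs.
It is at most $5/2$ on the remaining pairs, whose mass is at most $2\eps$. It is also at most
$C\ell^{-2}(x-y)^2$ everywhere. This gives the stated bounds on $\Phi$.

\emph{Step 1: an identity.} Apply \eqref{eq:two} with $\varphi=\psi=\chi_j$ and sum over $j$.
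Both marginals of $\pi$ are $\mu_*$. We may therefore write the integral in $L\chi(x)$ over
$x'$, and the one in $L\chi(y)$ over $y'$, both against $\dd\pi(x',y')$. Then $2\dot\Phi$ is
the $\pi\otimes\pi$-integral of a function bounded by $C\ell^{-2}$. Restricting the integral
to $G^4$ costs at most $C\ell^{-2}\eps$.

On $G^4$ put $p=\chi(x)-\chi(x')$ and $q=\chi(y)-\chi(y')$. Let $A=a(x,x')$ if $x,x'$ lie in
different cells, and $A=0$ otherwise. Define $B$ from $y,y'$ in the same way. Since $\chi$ is
constant near each cell, we have $\chi'(x)=0$ and
\[
  \sigma_\chi(x,x')=Ap,\qquad f(x)^2f(x')^2\chi^{[2]}(x,x,x')=-A^2p ,
\]
and likewise for $y,y'$. So the integrand is
$-2\Delta\chi\cdot(A^2p-B^2q)+\abs{Ap-Bq}^2$. Average it with its image under the exchange
$(x,y)\leftrightarrow(x',y')$, which changes the signs of $p,q,A,B$. The result is
\[
  -(p-q)\cdot(A^2p-B^2q)+\abs{Ap-Bq}^2=(A-B)^2\,p\cdot q .
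\]
Hence
\begin{equation}\label{eq:swap}
  \dot\Phi=\frac12\iint_{G^4}(A-B)^2\,p\cdot q\;\dd\pi\,\dd\pi+O(\ell^{-2}\eps).
\end{equation}

\emph{Step 2: signs.} If $x',y'\in K_j$, then
\[
  p\cdot q=1+\mathbf 1_{(x,y)\text{ joined}}-\mathbf 1_{x\in K_j}-\mathbf 1_{y\in K_j}.
\]
This is nonnegative, and it is at least $1$ when $x,y\notin K_j$. By symmetry $p\cdot q\ge0$
also when $(x,y)$ is joined. The integrand of \eqref{eq:swap} can thus be negative only when
both pairs are split. That set has mass $M^2$, and there the integrand is at least
$-C\ell^{-2}$. This proves \eqref{eq:split}.

\emph{Step 3: the bound on $R_j$.} Each marginal of $\pi|_{K_j^2}$ equals $\mu_*|_{K_j}$
minus a positive measure of mass at most $M+\eps$. Since $\abs a\le C/\ell$ between different
cells,
\[
  \int_{K_j^2}\big(a(x,x')-a(y,y')\big)\,\dd\pi(x',y')
  =g_j(x)-g_j(y)+O\big(\ell^{-1}(M+\eps)\big).
\]
By Cauchy--Schwarz, the square of the left side is at most $\mu_*(K_j)R_j(x,y)$. The
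inequality $(u+v)^2\ge\frac12u^2-v^2$ now gives \eqref{eq:R}.
\end{proof}

\section{Separation across a gap}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $K_0$ and $K_1$ be the parts of $K$ to the left and to the right of a gap. Then $\eps=0$
and $\Phi=M$. Put $E_j=\int_{K_j^2}(x-y)^2\dd\pi$ and $E=E_0+E_1$, so that $D\asymp M+E$.

\emph{Step 1: $\dot M\ge cE-CD^2$.} Fix $j$ and $x,y\in K_{1-j}$. By \eqref{eq:R},
$R_j\ge c(\Delta g_j)^2-CD^2$. We need the same bound for
$\tilde g_j(x)=\int_{K_j}z\,a(x,z)\,\dd\mu_*(z)$. As in Step~3 of Appendix~\ref{app:pair},
with all integrals taken in $(x',y')$,
\[
  \int_{K_j^2}\big(a(x,x')-a(y,y')\big)x'\,\dd\pi
  =\Delta\tilde g_j+O(M)-\int_{K_j^2}a(y,y')(x'-y')\,\dd\pi .
\]
The function $a(y,\cdot)$ is bounded and Lipschitz on the convex hull of $K_j$, uniformly in
$y$. Let $P$ be its primitive vanishing at $\min K_j$. Then
$a(y,y')(x'-y')=P(x')-P(y')+O((x'-y')^2)$. The two marginals of $\pi|_{K_j^2}$ differ by at
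most $2M$ in total variation, so the last integral is $O(M+E)=O(D)$. Cauchy--Schwarz gives
$R_j\ge c(\Delta\tilde g_j)^2-CD^2$.

Let $\nu=f\mu_*|_{K_j}$ and $h(x)=\int(x-z)^{-1}\dd\nu(z)$. Then $g_j=fh$ is bounded away from
zero on $K_{1-j}$, and $\tilde g_j(x)/g_j(x)=x-\nu(\R)/h(x)$. On the convex hull of $K_{1-j}$
the last expression has derivative
\[
  1-\nu(\R)\,h(x)^{-2}\int(x-z)^{-2}\,\dd\nu(z).
\]
This is continuous, and it is strictly negative by Cauchy--Schwarz, since $\nu$ is not a
point mass. Hence
$\abs{x-y}\le C\abs{\Delta(\tilde g_j/g_j)}\le C(\abs{\Delta g_j}+\abs{\Delta\tilde g_j})$.
So $R_j\ge c(x-y)^2-CD^2$, and \eqref{eq:split} gives the claim.

\emph{Step 2: $\dot E\ge cM-CE-CD^{3/2}$.} Fix $j$ and put
$\varphi_i(u)=(u-u_0)^i\chi_j(u)$ for $i=0,1,2$, where $u_0\in\R$. We have
$\chi_j(x)\chi_j(y)(x-y)^2=(\Delta\varphi_1)^2-\Delta\varphi_0\,\Delta\varphi_2$. By
\eqref{eq:two}, $\dot E_j=\int U\,\dd\pi+\iint V\,\dd\pi\,\dd\pi$, where
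\begin{align*}
  U(x,y)&=2\Delta\varphi_1\,\Delta L\varphi_1-\Delta\varphi_0\,\Delta L\varphi_2
          -\Delta\varphi_2\,\Delta L\varphi_0,\\
  V(x,y;x',y')&=(\Delta\sigma_{\varphi_1})^2-\Delta\sigma_{\varphi_0}\,\Delta\sigma_{\varphi_2}.
\end{align*}
Neither function depends on $u_0$, because the quadratic form $v_1^2-v_0v_2$ is invariant
under $(v_0,v_1,v_2)\mapsto(v_0,\,v_1-sv_0,\,v_2-2sv_1+s^2v_0)$.

The functions $L\varphi_i$ and $\sigma_{\varphi_i}$ are Lipschitz on $K$ and $K^2$. So
$\abs U\le C(x-y)^2$ and $\abs V\le C((x-y)^2+(x'-y')^2)$. Also $V$ is Lipschitz and is
symmetric in its two pairs. Terms involving only joined pairs therefore contribute $O(E)$,
and terms with two split pairs contribute $O(M^2)$. For the mixed terms we use
\[
  \int_{\text{joined}}V(x,y;x',y')\,\dd\pi(x',y')
  =\int V(x,y;z,z)\,\dd\mu_*(z)+O(\sqrt D+M).
\]
It follows that
\[
  \dot E_j=\int_{\text{split}}\Gamma\,\dd\pi+O(E+D^{3/2}),\qquad
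  \Gamma(x,y)=U(x,y)+2\int V(x,y;z,z)\,\dd\mu_*(z).
\]

The function $\Gamma$ is symmetric, so we compute it for $x\in K_j$ and $y\in K_{1-j}$.
Choose $u_0=x$, and put $v=f(y)(z-x)/(z-y)$. Then $\Delta\varphi_0=1$ and
$\Delta\varphi_1=\Delta\varphi_2=0$, so
\[
  U=L\varphi_2(y)-L\varphi_2(x)=\int_{K_j}\big(v^2-f(x)^2\big)f(z)^2\,\dd\mu_*(z).
\]
Take $x'=y'=z$. For $z\in K_{1-j}$ we have
$\Delta\sigma_{\varphi_1}=\Delta\sigma_{\varphi_2}=0$, so $V=0$. For $z\in K_j$,
\[
  \Delta\sigma_{\varphi_0}=-\frac{f(y)f(z)}{z-y},\qquad
  \Delta\sigma_{\varphi_1}=f(z)\big(f(x)-v\big),\qquad
  \Delta\sigma_{\varphi_2}=(z-x)\,\Delta\sigma_{\varphi_1},
\]
so $V=f(z)^2f(x)(f(x)-v)$. Adding these terms,
\[
  \Gamma(x,y)=\int_{K_j}\big(f(x)-v\big)^2f(z)^2\,\dd\mu_*(z).
\]
The integrand is positive at $z=x$, a point of the support. So $\Gamma$ is positive and
continuous on the compact set $K_j\times K_{1-j}$. Hence $\Gamma\ge c$, which proves the
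claim.

\emph{Step 3.} Put $\Lambda=M+\theta E$. For a small fixed $\theta>0$, Steps 1 and 2 give
$\dot\Lambda\ge c\Lambda-C\Lambda^{3/2}$. So there are $\lambda,\Lambda_0>0$ such that
$\dot\Lambda\ge2\lambda\Lambda$ whenever $\Lambda\le\Lambda_0$. Therefore
$\Lambda(t)\ge\min\{\Lambda_0,e^{2\lambda t}\Lambda(0)\}$. The theorem follows because
$\Lambda\asymp D$.
\end{proof}

\section{Regularity of the target and the cascade}\label{app:cascade}

For $k\ge4$ let $J_k=(\frac34\,2^{-k},\frac54\,2^{-k})$. These intervals are disjoint. Since
$9\ell_k\le2^{-k}/8$, the support of $\rho_k$ lies in $J_k$, at distance at least $2^{-k}/8$
from its complement. On $J_k$ we have $\rho_0\le\exp(-20\cdot2^k)\le\ell_k^{25}$.

\paragraph{Regularity.} The sum in \eqref{eq:target} is locally finite on $(0,1)$, so
$\rho_*$ is smooth and positive there. Both $\rho_k$ and $H\rho_k$ have the form
$\omega(\ell_k)F((x-2^{-k})/\ell_k)$ for a fixed bounded Lipschitz function $F$. Their
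increments over a distance $r$ are therefore at most
$C\omega(\ell_k)\min\{1,r/\ell_k\}\le C\omega(r)$, by concavity.

Given $x$ and $y$, at most two of the intervals $J_k$ contain one of them. For every other
$k$ we have $\rho_k(x)=\rho_k(y)=0$ and
\[
  \abs{H\rho_k(x)-H\rho_k(y)}
  =\abs{x-y}\,\Big|\int\frac{\rho_k(z)\,\dd z}{(x-z)(y-z)}\Big|\le C4^k\ell_k\abs{x-y}.
\]
The series $\sum4^k\ell_k$ and $\sum\omega(\ell_k)$ converge, and $\rho_0\in C_c^\infty(\R)$.
So $\sum\rho_k$ and $\sum H\rho_k$ converge uniformly to functions in $C^\omega$. The second
sum is the Hilbert transform of the first, because $H$ is bounded on $L^2$ and both functions
are continuous. Thus $\rho_*,H\mu_*\in C^\omega$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\lambda_k=\omega(\ell_k)/\ell_k$. Concavity gives $\omega(r)\le\lambda_kr$ for
$r\ge\ell_k$. Since $\ell_k=\ell_{k-1}^2$,
\begin{equation}\label{eq:times}
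  \frac{\log(1/\ell_k)}{2\lambda_k}\ \le\ \int_{\ell_k}^{\ell_{k-1}}\frac{\dd r}{\omega(r)} .
\end{equation}
In particular $\lambda_k\to\infty$. We consider only levels $k\ge k_0$, with $k_0$ large in
terms of $\mu_*,b,f$. Then $1\le\lambda_k\le\ell_k^{-1}$.

Fix such a level, and write $\ell=\ell_k$, $\lambda=\lambda_k$ and $m=\lambda\ell^2$. Take the
cells
\[
  K_0=K\setminus J_k,\qquad K_j=2^{-k}+\ell\,[2j,2j+1]\quad(1\le j\le4).
\]
They are at mutual distance at least $\ell$. We have $\eps\le C\ell^{25}$, and
$\mu_*(K_j)\asymp m$ for $j\ge1$. Let $d_x=\abs{x-2^{-k}}$. Then
\begin{equation}\label{eq:dist}
  \abs{x-z}\asymp d_x\qquad\text{for }j\ge1,\ z\in K_j,\ x\in G\setminus K_j .
\end{equation}
Indeed, both sides lie in $[\ell,9\ell]$ if $x\notin K_0$, while $d_x\ge18\ell\ge2d_z$ if
$x\in K_0$.

\emph{Step 1: the functions $g_j$ separate points.} Let $x,y\in G$. Choose distinct
$i,j\in\{1,2,3,4\}$ such that $K_i$ and $K_j$ contain neither point, and put $g=(g_i,g_j)$.
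Cauchy's determinant formula gives
\[
  \det\big(g(x),g(y)\big)=f(x)f(y)\iint_{K_i\times K_j}
  \frac{(x-y)(w-z)\,f(z)f(w)}{(x-z)(x-w)(y-z)(y-w)}\,\dd\mu_*(z)\,\dd\mu_*(w).
\]
The integrand has constant sign, because $K_i$ and $K_j$ are disjoint intervals that avoid
$x$ and $y$. By \eqref{eq:dist}, the determinant is at least
$cm^2\ell\abs{x-y}/(d_x^2d_y^2)$ in absolute value. It is also at most
$\abs{g(x)-g(y)}\,\abs{g(y)}$, and $\abs{g(y)}\le Cm/d_y$. Hence
\[
  \abs{g(x)-g(y)}\ \ge\ \frac{c\,m\ell\,\abs{x-y}}{d_x^2\,d_y}.
\]
Since $K$ is bounded, this is always at least $cm\ell\abs{x-y}$. If the pair is split, we may
assume by symmetry that $x\notin K_0$. Then $d_x\le9\ell$, and $\abs{x-y}\ge cd_y$ by
\eqref{eq:dist}, so the bound is at least $cm/\ell$. In all cases
\begin{equation}\label{eq:sep}
  \frac1m\abs{g(x)-g(y)}^2\ \ge\ c\lambda\big(\mathbf 1_{(x,y)\text{ split}}+\ell^4(x-y)^2\big).
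\end{equation}

\emph{Step 2: the differential inequality.} Drop the term $j=0$ from \eqref{eq:split}, and
use \eqref{eq:R} and \eqref{eq:sep} for the others. Since $m\ge\ell^2$, this gives
$\dot\Phi\ge c\lambda(M+\ell^4D)-C\ell^{-4}(M^2+\eps)$. Now use $\Phi-5\eps\le M\le\Phi$,
$\lambda\le\ell^{-1}$ and $\eps\le C\ell^{25}$. We obtain, with constants independent of $k$,
\begin{equation}\label{eq:logistic}
  \dot\Phi\ \ge\ c_1\lambda(\Phi+\ell^4D)-C_1\ell^{-4}\Phi^2-C_1\ell^{21}.
\end{equation}

\emph{Step 3: one level.} Put $t_k=32\log(1/\ell_k)/(c_1\lambda_k)$. We claim that
\begin{equation}\label{eq:step}
  D\ge\ell_{k+1}^8\ \text{ on }[s,s+t_k]\subset[0,T]\quad\Longrightarrow\quad
  D\ge\ell_k^8\ \text{ on }[s+t_k,T].
\end{equation}
The hypothesis reads $D\ge\ell^{16}$. Suppose that $\Phi\le\ell^5$ throughout $[s,s+t_k]$.
Then \eqref{eq:logistic} gives
\[
  \dot\Phi\ge(c_1\lambda-C_1\ell)(\Phi+\ell^{20})\ge\tfrac12c_1\lambda(\Phi+\ell^{20})
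\]
on that interval. So $\Phi(s+t_k)+\ell^{20}\ge\ell^{20}\ell^{-16}=\ell^4$, a contradiction.
Hence $\Phi>\ell^5$ at some time in $[s,s+t_k]$.

Whenever $\Phi=\ell^5$, inequality \eqref{eq:logistic} gives
$\dot\Phi\ge c_1\ell^5-2C_1\ell^6>0$, whatever the value of $D$. So $\Phi\ge\ell^5$ at all
later times. At those times $D\ge\ell^2\Phi/C\ge\ell^8$, which proves \eqref{eq:step}.

\emph{Step 4: all levels.} By \eqref{eq:times}, $\sum_{j\ge k}t_j\le C\,\Omega(\ell_{k-1})$,
and in particular $t_n\to0$. Since $D$ is continuous and $D(0)>0$, we have
$D\ge\ell_{n+1}^8$ on $[0,t_n]$ for all large $n$. Apply \eqref{eq:step} at the levels
$n,n-1,\dots,k$ in turn. For every $k\ge k_0$ this gives
\[
  D(t)\ge\ell_k^8\qquad\text{whenever } C\,\Omega(\ell_{k-1})\le t\le T .
\]
Given $t>0$, put $r=\min\{c,\Omega^{-1}(ct)\}$ and choose $k$ with
$\ell_{k-1}\le r<\ell_{k-2}$. If $c$ is small enough, then $k\ge k_0$ and
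$C\,\Omega(\ell_{k-1})\le t$. Hence
$\norm{X_t-Y_t}_2\ge\ell_k^4=\ell_{k-2}^{16}>r^{16}=\kappa(t)$.
\end{proof}

\section{Gluing two solutions}\label{app:glue}

All free products below are tracial, and amalgamation is with respect to trace-preserving
conditional expectations. We use associativity and one standard identity: if
$\mathcal B\subset\mathcal C$, then
$\mathcal C*\cF=\mathcal C*_{\mathcal B}(\mathcal B*\cF)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
\emph{Step 1: the second solution.} Adjoin a standard semicircular element $\zeta$, free from
$\A$, and add it to $\A$ and to every $\A_t$. Then $S$ is still a free Brownian motion. Let
$\cN_t=W^*(X_0,\zeta,S_s:s\le t)$ and $\cN=\cN_T=\cN_0*W^*(S)$.

For $\delta\in\R$, let $\vartheta_\delta$ be the trace-preserving automorphism of $\cN$ that
conjugates $\cN_0$ by $e^{i\delta\zeta}$ and fixes $S$. It maps each $\cN_t$ onto itself. As
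$\delta\to0$, we have $\norm{\vartheta_\delta(Z)-Z}_2\to0$ for polynomials $Z$ in the
generators, and hence for all $Z\in\cN$.

Let $\A'$ be a copy of $\A$. Form $\cM=\A*_{\cN}\A'$, where the copy of $Z\in\cN$ is
identified with $\vartheta_\delta(Z)\in\A$. Put $\cM_t=W^*(\A_t,\A_t')$, and let $Y$ be the
copy of $X$. The copy of $S$ is $S$ itself, and
$Y_0=e^{i\delta\zeta}X_0e^{-i\delta\zeta}$.

\emph{Step 2: $S$ is a free Brownian motion for $(\cM_t)$.} Fix $t$, and let $\cF$ be
generated by the increments of $S$ after time $t$. It is free from $\A_t$ and from $\A_t'$,
and $\cN=\cN_t*\cF$. So $\cM_t$ and $\cF$ generate
$(\A_t*\cF)*_{\cN}(\A_t'*\cF)$. To show that they are free, it suffices to identify this
algebra with
\[
  \mathcal P:=(\A_t*_{\cN_t}\A_t')*\cF=\A_t*_{\cN_t}\A_t'*_{\cN_t}\cN .
\]
For that we must check that, inside $\mathcal P$, the algebras generated by $\A_t\cup\cN$ and
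by $\A_t'\cup\cN$ are free over $\cN$.

In $\mathcal P$, call a word \emph{reduced} if its letters lie in $\A_t$, $\A_t'$ or $\cN$
and have zero expectation onto $\cN_t$, and adjacent letters come from different algebras. A
reduced word with a letter outside $\cN$ has zero expectation onto $\cN$. The elements of the
algebra generated by $\A_t\cup\cN$ that have zero expectation onto $\cN$ are therefore the
sums of reduced words containing a letter from $\A_t$. The same holds for $\A_t'$.

Multiply words of these two kinds alternately. At each junction, a letter from $\A_t$ and a
letter from $\A_t'$ are separated by one element of $\cN$, possibly $1$. Split that element
into its expectation onto $\cN_t$ and the remainder. Either choice leaves the word reduced.
So the product has zero expectation onto $\cN$, as required.

\emph{Step 3: conclusion.} By Step 2, $X$ and $Y$ are equilibrium solutions on
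$(\cM,(\cM_t))$ driven by the same $S$. Since $\zeta$ is free from $X_0$,
\[
  \norm{X_0-Y_0}_2^2=2\big(1-\abs{\tau(e^{i\delta\zeta})}^2\big)\operatorname{Var}(\mu_*),
\]
which is positive for $\delta\ne0$. Let $Z_t$ be the conditional expectation of $X_t$ onto
$\cN$; it does not depend on $\delta$. The elements $X_t-Z_t$ and
$Y_t-\vartheta_\delta(Z_t)$ are orthogonal to each other and to $\cN$. So
\begin{equation}\label{eq:pyth}
  \norm{X_t-Y_t}_2^2=2\norm{X_t-Z_t}_2^2+\norm{Z_t-\vartheta_\delta(Z_t)}_2^2 .
\end{equation}
For $\delta\ne0$ the left side is at least $\kappa(t)^2$, by part (i). Letting $\delta\to0$
gives $2\norm{X_t-Z_t}_2^2\ge\kappa(t)^2$. This proves (ii), because $Z_t$ is the point of
$\cN$ nearest to $X_t$. Taking $\delta=0$ in \eqref{eq:pyth} proves (iii).
\end{proof}

\section{Additive noise}\label{app:additive}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
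Write $b=b_*$, a bounded and uniformly continuous function.

\emph{Existence.} This also follows from \cite{Dab10}; we give a direct argument. Define the
Euler scheme by $X^n_t=X_0+S_t+\int_0^tb(X^n_{\lfloor ns\rfloor/n})\,\dd s$. It satisfies
$\norm{X^n_t-X^n_s}\le2\sqrt{t-s}+\norm b_\infty(t-s)$. Pass to a tracial ultrapower of $\A$,
filtered by the ultrapowers of the $\A_t$. Freeness passes to the limit, so $S$ is a free
Brownian motion there. Let $X_t$ be the class of $(X^n_t)_n$. The quotient map commutes with
continuous functional calculus and with integrals of norm-continuous paths. By the uniform
bound on increments, $X$ is norm-continuous and solves \eqref{eq:additive}.

\emph{The law stays at $\mu_*$.} We use a smoothed version of the modulated energy of
\cite{Duerinckx}. Let $\mu_t$ be the law of any solution and $G_t$ its Cauchy transform.
Equation \eqref{eq:one} with $\varphi(y)=(z-y)^{-1}$ gives
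\[
  \partial_tG_t(z)=-\partial_z\Big(\tfrac12G_t(z)^2+\int\frac{b(y)\,\dd\mu_t(y)}{z-y}\Big).
\]
Let $P_\delta$ be the Poisson kernel. Put $\rho=P_\delta*\mu_t$, $u=\rho-P_\delta*\mu_*$ and
$b_\delta=P_\delta*b=-H(P_\delta*\mu_*)$. Since $G_t(x+i\delta)=H\rho(x)-i\pi\rho(x)$, taking
imaginary parts gives $\partial_tu+\partial_xJ=0$, where
\[
  J=\rho\,Hu+w,\qquad w(x)=\int P_\delta(x-y)\big(b(y)-b_\delta(x)\big)\,\dd\mu_t(y).
\]
For fixed $\delta$, the functions $u$, $J$ and $\partial_xJ$ are smooth and
$O((1+x^2)^{-1})$, uniformly in $t\le T$. Also $\int u=0$. We may therefore differentiate
\[
  e_\delta(t):=-\iint\log\abs{x-y}\,u(x)u(y)\,\dd x\,\dd y
  =\int_0^\infty e^{-2\delta\xi}\,\abs{\hat\mu_t(\xi)-\hat\mu_*(\xi)}^2\,\frac{\dd\xi}{\xi}
\]
and integrate by parts. This gives
\begin{align*}
  \dot e_\delta=-2\int\rho\,(Hu)^2-2\int w\,Hu
  &\le\frac12\int\frac{w^2}{\rho}\\
  &\le\frac12\sup_y\int P_\delta(x-y)\big(b(y)-b_\delta(x)\big)^2\dd x ,
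\end{align*}
where the last step is Cauchy--Schwarz. The right side tends to $0$ with $\delta$, because $b$
is bounded and uniformly continuous. Since $e_\delta(0)=0$, monotone convergence gives
$\mu_t=\mu_*$.

\emph{Osgood drifts.} This is the classical argument, carried out in $L^2$. Concavity gives
$\omega(s)\le\omega(r)(1+s/r)$ for $r>0$. Take $r=\norm{X-Y}_2$ and use the overlap measure of
$X$ and $Y$ to get
\[
  \norm{b(X)-b(Y)}_2=\Big(\int\big(b(x)-b(y)\big)^2\dd\pi\Big)^{1/2}
  \le C\omega\big(\norm{X-Y}_2\big).
\]
For two solutions with the same data, $e(t)=\norm{X_t-Y_t}_2$ thus satisfies
$e(t)\le C\int_0^t\omega(e(s))\,\dd s$. So $e\equiv0$ by Osgood's lemma. By the bound on
increments and Fatou's lemma, $\limsup_{n,n'\to\infty}\norm{X^n_t-X^{n'}_t}_2$ satisfies the
same inequality. Hence the Euler scheme converges in $L^2$. It is bounded in norm, so the
limit lies in $W^*(X_0,S_s:s\le t)$, and it solves \eqref{eq:additive}.
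\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
The quantity $\sup_{s\le t}\norm{S^N_s}$ exceeds a level $r\ge C(t)$ with probability at most
$e^{-c(t)Nr}$ \cite[Lemma~4.3.17]{AGZ}. As $b_*$ is bounded,
$\sup_{s\le t}(\norm{X^N_s}+\norm{Y^N_s})$ is almost surely bounded in $N$, and each of its
moments is bounded in $N$.

Let $\pi^N_s$ be the overlap measure of $X^N_s$ and $Y^N_s$. The matrix It\^o table is the
free one with $\tr$ in place of $\tau$. So each mixed moment of $\pi^N_s$ is the sum of a
martingale of variance $O(N^{-2})$ and a function of $s$ whose Lipschitz constant is almost
surely bounded in $N$. For the same reason, the integrated forms of \eqref{eq:one} and
\eqref{eq:two} hold for monomials up to such martingales. By Doob's inequality and
Borel--Cantelli, all these martingales tend to zero uniformly on $[0,t]$, almost surely.

Fix a sample point where these statements hold. By Arzel\`a--Ascoli, every subsequence of
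$(\pi^N_s)_{s\le t}$ has a further subsequence converging to a weakly continuous path $(\pi_s)$
supported in a fixed compact set. This path satisfies \eqref{eq:two}, and both its marginals
satisfy \eqref{eq:one}. Its initial marginals are $\mu_*$, and $D(0)>0$. The energy argument
above and the proofs of Proposition~\ref{prop:split} and Theorem~\ref{thm:main}(i) use only
these properties. So the marginals equal $\mu_*$ at all times, and
$\int(x-y)^2\dd\pi_t\ge\kappa(t)^2$. This holds for every limit point, which proves the
corollary.
\end{proof}

\end{document}
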